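\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{proofsketch}{Proof (Sketch)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On Nearest Neighbors and Chernoff Information in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernoff information can be estimated by maximizing a $k$-nearest-neighbor estimate of the unnormalized R\'enyi divergence over its order. We determine what this method returns for product distributions in dimension $d\to\infty$ with $e^{dR}$ samples. For $k$ above a constant, the limit is a single-letter expression in two distortion-rate functions. For Gaussians $\cN(\pm\mu,1)$ with $\mu\le1$, the relative error vanishes once $R$ reaches the Chernoff information per coordinate, and this threshold is sharp. The estimated mixing parameter nevertheless converges to a wrong value, and substituting the true one destroys consistency. We also find the error exponent of the nearest-neighbor classifier, and the exact rate at which it reaches the Chernoff exponent for Gaussians. Within a class containing all sub-Gaussian log-concave pairs of common support, both phenomena characterize Gaussians of equal variance.
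\end{abstract}

\section{Introduction}

Suppose that $d$ independent observations come from one of two known laws $P\ne Q$ with the same null sets. The Bayes rule picks the wrong law with probability $e^{-dC+o(d)}$ \cite{chernoff}, where $C$ is the \textbf{Chernoff information}:
\begin{align}
C:=\max_{s\in[0,1]}-\log C_s,\qquad C_s:=\int p^sq^{1-s}.
\end{align}
The maximizer $s^*\in(0,1)$ is the \textbf{mixing parameter}. The law $V_*$ with density proportional to $p^{s^*}q^{1-s^*}$ satisfies
\begin{align}\label{eq:tilt}
\int\log\frac qp\,dV_*=0,\quad \KL(V_*\|P)=\KL(V_*\|Q)=C.
\end{align}

Aksoy and Jung \cite{AJ} estimate $s^*$ and $C$ from samples, using $k$-nearest-neighbor ($k$-NN) distances and a bisection over $s$. Their theory keeps the dimension fixed. Their experiments also cover the product laws $P^{\otimes d}$ and $Q^{\otimes d}$, whose Chernoff information is $dC$ and whose mixing parameter is still $s^*$. From these they suggest that the sample size must grow exponentially in $d$, and that the estimate of $s^*$ may withstand the dimension better than the estimate of $C$.

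We ask what the algorithm converges to when it is given exponentially many samples,
\begin{align}\label{eq:rate}
d\to\infty,\qquad \tfrac1d\log n\to R\in(0,\infty).
\end{align}
Call its output $\widehat C$ \textbf{consistent at rate $R$} if $\widehat C/(dC)\to1$ in probability. There is little reason to expect this. Under \eqref{eq:rate}, nearest neighbors lie at distance of order $\sqrt d$, and the densities vary by exponential factors over the balls on which the method treats them as constant.

Theorem~\ref{thm:limit} answers the question with a single-letter formula. For Gaussians, Theorem~\ref{thm:gauss} shows that the algorithm is consistent after all. If the means are at most two standard deviations apart, the threshold is $R=C$. Thus, to exponential order, the required sample size is the reciprocal of the Bayes error. The cause is the optimization over $s$, which moves the mixing parameter by exactly the amount that cancels the bias.

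Theorem~\ref{thm:rule} finds a second sharp threshold, at which the same distances give a test with the optimal error exponent. Theorem~\ref{thm:rigid} shows that both effects are peculiar to Gaussians.

\section{Related Work}

\subsection{$k$-NN Estimate of Chernoff Information}

Let $X_1,\dots,X_n\sim P^{\otimes d}$ and $Y_1,\dots,Y_n\sim Q^{\otimes d}$ be independent. Write $\rho_k(i)$ and $\nu_k(i)$ for the $k$-th smallest Euclidean distance from $X_i$ to the other $X_j$ and to the $Y_j$, respectively. With $\gamma:=1-s$, the estimate of P\'oczos and Schneider \cite{PS} is
\begin{align}
\widehat C_s=\frac{B_{k,s}}n\sum_{i=1}^nr_i^\gamma,\qquad r_i=\frac{(n-1)\rho_k(i)^d}{n\,\nu_k(i)^d},
\end{align}
where $B_{k,s}=\Gamma(k)^2/(\Gamma(k+\gamma)\Gamma(k-\gamma))$. Following Nielsen \cite{nielsen}, the algorithm of \cite{AJ} bisects $[0,1]$. It keeps the left half if $\widehat D_s:=\partial_s\log\widehat C_s$ is positive at the midpoint, and the right half otherwise. Once the width is at most $\varepsilon$, it returns $\widehat C=-\log\widehat C_{\hat s}$, where $\hat s$ is the last midpoint.

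Rates and efficiency for $k$-NN divergence estimators are known in fixed dimension \cite{singh,berrett}, and a neural estimator of Chernoff information appears in \cite{cine}. For $k$-NN estimators of mutual information, sample-size barriers and transitions are studied in \cite{gao,gorle}. We know of no earlier limit theorem for $\widehat C_s$ or $\widehat C$ under \eqref{eq:rate}.

\subsection{Exponentially Large Samples}

A sample of size $e^{dR}$ is a random codebook. The distance from a typical point to its nearest codeword is governed by the lossy asymptotic equipartition property; see Yang and Kieffer \cite{YK} and Dembo and Kontoyiannis \cite{DK}. The closest statistical work is by Biroli and M\'ezard \cite{BM}, who analyze a kernel density estimate at a typical point under \eqref{eq:rate} through the random energy model \cite{derrida}. In our problem, rare sample points dominate the sum, and its terms are dependent. Lemmas~\ref{lem:reg}--\ref{lem:types} adapt standard arguments from \cite{DK,csiszar} to give the uniformity this requires.

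\subsection{Nearest-Neighbor Classification}

As $n\to\infty$, the $1$-NN rule has at most twice the Bayes error \cite{CH}. It therefore has exponent $C$ if $n\to\infty$ before $d\to\infty$. The opposite regime, with $n$ fixed, is treated in \cite{HMN}, and nearest-neighbor two-sample tests in growing dimension are treated in \cite{chen}. These results do not give the error exponent at a finite rate $R$.

\section{Proposed Limit}

Let $V$ be a law on $\R$ with finite second moment. For $F\in\{P,Q\}$ and $\lambda,S>0$, define
\begin{align}
L_F(\lambda,x)&:=-\log\int e^{-\lambda(x-y)^2}dF(y),\\
\Delta_F(V,S)&:=\sup_{\lambda>0}\frac{L_F(\lambda,V)-S}{\lambda},\label{eq:Delta}
\end{align}
where $L_F(\lambda,V):=\int L_F(\lambda,x)\,dV(x)$. This is the distortion-rate function of a source $V$ with codebook law $F$ \cite{DK}.

Write $V_x$ for the empirical law of the coordinates of $x\in\R^d$. The coding interpretation suggests that $\frac1d\log r_i$ is close to $T_R(V_{X_i})$, where
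\begin{align}
T_R(V):=\frac12\log\frac{\Delta_P(V,R)}{\Delta_Q(V,R)}.
\end{align}
The fraction of sample points with empirical law near $V$ should be about $e^{-d\KL(V\|P)}$ if $\KL(V\|P)<R$, and zero if $\KL(V\|P)>R$. This leads to the candidates
\begin{align}
\Phi_R(\gamma)&:=\inf_{\KL(V\|P)\le R}\bigl[\KL(V\|P)-\gamma T_R(V)\bigr],\label{eq:Phi}\\
c_{P,Q}(R)&:=\max_{\gamma\in[0,1]}\Phi_R(\gamma)
\end{align}
for the limits of $-\frac1d\log\widehat C_s$ and $\frac1d\widehat C$. The next section justifies them.

\section{Asymptotic Consistency}

From now on, $P\ne Q$ have densities $p,q$ that are positive on an interval $\cM\subseteq\R$ and vanish outside it. All laws $V$ live on $\cM$ and have finite second moment.

\begin{assumption}[Densities]\label{ass:dens}
One of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cM$ is bounded, and $p,q$ are bounded above and away from zero on $\cM$.
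\item $p,q$ are log-concave, and $\int e^{\tau x^2}d(P+Q)<\infty$ for some $\tau>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Scaling]
The sample size obeys \eqref{eq:rate}. The estimator uses $k=k_d\ge2$ with $\log k=o(d)$, and precision $\varepsilon=\varepsilon_d\to0$. In particular, $k$ may be fixed.
\end{assumption}

\begin{remark}
Case (a) imposes the assumptions of \cite{AJ} on each coordinate; there we set $\tau=1$. Case (b) admits Gaussians.
\end{remark}

For the next three lemmas, fix $M<\infty$ and a compact interval $\cI\subset(0,\infty)$. Let $\cV_M$ be the set of laws with second moment at most $M$. The letter $K$ denotes positive constants that may depend on $P,Q,M,\cI$, but not on $d$ or on the small parameter $\eta$.

\begin{lemma}[Distortion-rate functions]\label{lem:reg}
There is a compact interval $\Lambda\subset(0,\infty)$ with the following property. For $V\in\cV_M$ and $S\in\cI$, the supremum \eqref{eq:Delta} has a unique maximizer $\lambda_F=\lambda_F(V,S)$, which lies in $\Lambda$, and
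\begin{align}\label{eq:reg}
\Delta_F=\partial_\lambda L_F(\lambda_F,V)\in[\tfrac1K,K],\quad \partial_S\Delta_F=-\frac1{\lambda_F}.
\end{align}
\end{lemma}

\begin{lemma}[Neighbor distances]\label{lem:nn}
Let $1\le k\le e^{o(d)}$. Let $dN_F(x)$ be the squared distance from $x$ to its $k$-th nearest neighbor among $n$ or $n-1$ independent points from $F^{\otimes d}$. Fix $S\in\cI$ and put $\omega:=\PP(N_F(x)\le\Delta_F(V_x,S))$. Uniformly over $x$ with $V_x\in\cV_M$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\omega\le(ne^{-dS})^k$;
\item if $S<R$, then $1-\omega\le\exp(-e^{d(R-S)-o(d)})$;
\item if $S>R$ and $k$ is fixed, then $\omega\ge e^{-dk(S-R)-o(d)}$.
\end{enumerate}
\end{lemma}

Call $V,V'\in\cV_M$ \emph{$\eta$-close} if $\log\Delta_F(V,S)$ and $\log\Delta_F(V',S)$ differ by at most $\eta$ for both $F$ and all $S\in\cI$.

\begin{lemma}[Empirical laws]\label{lem:types}
Let $\eta>0$ and $X\sim P^{\otimes d}$.
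\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a finite partition of $\cV_M$, independent of $d$, into cells of mutually $\eta$-close laws, with the following property. If $V_X$ falls in a cell with probability $\pi>0$, then that cell contains a law $\bar V$ with $\pi\le e^{-d\KL(\bar V\|P)}$.
\item If $V$ has second moment less than $M$, then $V_X$ is $\eta$-close to $V$ with probability at least $e^{-d\KL(V\|P)-o(d)}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:lemmas} proves the lemmas. Complete proofs of the four theorems below are in Appendix~\ref{app:theorems}.

\subsection{Limit of the Bisection}

\begin{theorem}\label{thm:limit}
Uniformly in $s\in[0,1]$,
\begin{align}
-\tfrac1d\log\widehat C_s&\le\Phi_R(1-s)+o_{\PP}(1),\\
\tfrac1d\widehat C&\le c_{P,Q}(R)+o_{\PP}(1).
\end{align}
There is a finite $k_0=k_0(P,Q,R)$ such that both are equalities whenever $k\ge k_0$. In that case, the distance from $1-\hat s$ to the set of maximizers of $\Phi_R$ on $[0,1]$ tends to zero in probability.
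\end{theorem}

\begin{proofsketch}
Points with typical neighbor distances bound $\sum_ir_i^\gamma$ from below. Making $\nu_k(i)$ unusually small requires $k$ separate rare events. For $k\ge k_0$ their cost outweighs the gain in $r_i^\gamma$, so a truncated first moment gives the matching bound.
\end{proofsketch}

\subsection{Consistency for Gaussians}

For $m\ge0$, let $\theta(m)\in(0,1)$ be the unique solution of
\begin{align}\label{eq:theta}
m\theta^2-\theta-\log(1-\theta)=2R.
\end{align}

\begin{theorem}\label{thm:gauss}
Let $P=\cN(\mu,1)$ and $Q=\cN(-\mu,1)$ with $\mu>0$, so that $C=\mu^2/2$ and $s^*=1/2$. Suppose that, for all large $d$,
\begin{align}\label{eq:kcond}
R\ge\frac12\log\frac k{k-1}-\frac1{2k}.
\end{align}
All limits below are in probability.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\widehat C$ is consistent at rate $R$ if $\mu\le1$ and $R\ge C$. For arbitrary $\mu$, it is consistent if $R\ge8C+4$.
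\item In either case of \textup{(i)}, provided $R>C$,
\begin{align}\label{eq:shat}
\hat s\to\tfrac12-\tfrac12(1+\mu^2)\bigl(1-\theta(1+\mu^2)\bigr)<s^*,
\end{align}
and $-\frac1d\log\widehat C_{s^*}$ has a limit strictly below $C$.
\item If $R<C$, then $\hat s\to0$. If also $\mu\le1$ and $R$ lies in the nonempty interval $(R_-,C)$, where
\begin{align}
R_-:=C-\frac{2C}{1+2C}+\frac12\log(1+2C),
\end{align}
then $\widehat C/d$ has a limit strictly above $C$.
\end{enumerate}
\end{theorem}

For the choice $k=5$ of \cite{AJ}, condition \eqref{eq:kcond} holds whenever $R\ge0.012$. If $k\to\infty$, it holds at every rate.

\begin{proofsketch}
Near $V_*=\cN(0,1)$, the functional $T_R(V)$ agrees to first order with a multiple of $\int\log(q/p)\,dV$. The multiple is less than one, and maximizing over $\gamma$ compensates for it. A global inequality, Lemma~\ref{lem:ineq}, shows that no distant $V$ does better than $V_*$.
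\end{proofsketch}

\subsection{Error Exponent of the Nearest-Neighbor Rule}

Fix $k\ge1$. Assign an independent test point to the sample in which its $k$-th neighbor is nearer. This is the majority vote among its $2k-1$ nearest neighbors in the pooled sample. Let $P_e$ be the error probability under equal priors, averaged over the samples. Define
\begin{align}
E_k^{P,Q}(R):=\inf\bigl[\KL(V\|P)+k(S-R)\bigr],
\end{align}
where the infimum runs over the \emph{feasible} pairs $(V,S)$: those with $S>R$ and $\Delta_Q(V,S)<\Delta_P(V,R)$.

\begin{theorem}\label{thm:rule}
The error exponent exists and equals
\begin{align*}
\lim_{d\to\infty}-\tfrac1d\log P_e=E_k(R):=\min\{E_k^{P,Q}(R),E_k^{Q,P}(R)\}.
\end{align*}
For $\cN(\pm\mu,1)$ with any $\mu>0$, we have $E_k(R)=C$ if and only if
\begin{align}\label{eq:Rk}
R\ge\frac{1+2C}{8k^2}-\frac1{4k}+\frac12\log\frac{2k}{2k-1}.
\end{align}
\end{theorem}

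In particular, the $1$-NN rule attains the Chernoff exponent for these Gaussians exactly when $R\ge\frac C4+\frac12\log2-\frac18$.

\begin{proofsketch}
An error combines an atypical test point, at cost $\KL(V\|P)$, with $k$ unusually close points of the wrong class, at cost $S-R$ each. For Gaussians, moving the coordinate mean a distance $a$ from the Bayes boundary saves $a\mu$ and costs $2k\theta(1+\mu^2)a\mu$, to first order. This comparison also decides the global optimum.
\end{proofsketch}

\subsection{Inconsistency Beyond Gaussians}

\begin{theorem}\label{thm:rigid}
Suppose $P,Q$ are not Gaussians of equal variance. For all $R$ outside a countable set,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sup_kE_k(R)<C$;
\item if $R\ge C$, then $\min\{c_{P,Q}(R),c_{Q,P}(R)\}<C$.
\end{enumerate}
The exceptional set is empty if Assumption~\ref{ass:dens}(a) holds and $\log(q/p)$ is affine on $\cM$.
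\end{theorem}

The estimator is invariant under a common shift and scaling of the data. Hence, for any admissible $k$, it is consistent at all large rates for both orderings of the samples \emph{if and only if} $P,Q$ are Gaussians of equal variance.

\begin{proofsketch}
If (i) or (ii) fails, the surface $T_R=0$ must be tangent at $V_*$ to the Bayes boundary. Tangency at uncountably many rates implies that Gaussian smoothing of $P$ and $Q$ only rescales their log-likelihood ratio. A moment expansion and the heat equation then force both laws to be Gaussian.
\end{proofsketch}

\section{Examples}

\subsection{Gaussians}

Take $\mu=1/2$ and $k=5$, so that $C=1/8$. The estimator overshoots for $0.037<R<0.125$ and is consistent for all $R\ge0.125$. Evaluating \eqref{eq:shat} shows how far the mixing parameter remains from $1/2$:
\begin{center}
\begin{tabular}{c|cccc}
$R$ & $0.155$ & $0.383$ & $0.805$ & $1.705$\\ \hline
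$\lim\hat s$ & $0.125$ & $0.250$ & $0.375$ & $0.475$
\end{tabular}
\end{center}
By \eqref{eq:Rk}, the $1$-NN rule reaches the Chernoff exponent at $R\approx0.253$, and the $9$-NN rule at $R\approx0.009$.

\subsection{Truncated Gaussians and Exponentials}

Both truncated families of \cite{AJ} satisfy Assumption~\ref{ass:dens}(a) and have affine log-likelihood ratios. For the symmetric truncated Gaussians, a reflection exchanges $P$ and $Q$, so $c_{P,Q}=c_{Q,P}$. By Theorems~\ref{thm:limit} and~\ref{thm:rigid}, at each rate $R\ge C$ the algorithm underestimates by a fixed fraction, for every admissible $k$. For the truncated exponentials, the same holds for at least one ordering of the samples.

\section{Conclusion}

We identified the limits of the $k$-NN Chernoff estimator and of the nearest-neighbor error exponent for exponentially large samples. For Gaussians, both reach the Chernoff information at a finite rate, although the estimated mixing parameter stays biased. Among the pairs considered, only Gaussians of equal variance behave this way for both orderings of the samples.

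The results concern product laws and relative error, and do not bound the additive error of $\widehat C$. For $\mu>1$ we have only an upper bound on the estimator's threshold. For $k<k_0$ we have only the inequalities of Theorem~\ref{thm:limit}.

\onecolumn
\appendices

\section{Proofs of Lemmas \ref{lem:reg}--\ref{lem:types}}\label{app:lemmas}

Define the tilted law $dF_{\lambda,x}(y):=e^{L_F(\lambda,x)-\lambda(x-y)^2}dF(y)$. For $Y\sim F_{\lambda,x}$ we have $\partial_\lambda L_F(\lambda,x)=\E(x-Y)^2$ and $\partial_\lambda^2L_F(\lambda,x)=-\Var((x-Y)^2)<0$. Since $L_F(0,x)=0$, concavity gives
\begin{align}\label{eq:Lbound}
0<\partial_\lambda L_F(\lambda,x)\le L_F(\lambda,x)/\lambda\le K(1+x^2).
\end{align}
For $x\in\cM$ we also have
\begin{align}\label{eq:var}
\Var(Y)\le K/\lambda,\qquad \Var\bigl((x-Y)^2\bigr)\le K(1+x^2)/\lambda.
\end{align}
In case (b), the density of $F_{\lambda,x}$ is $e^{-\lambda y^2}$ times a log-concave function. For such laws the Brascamp--Lieb inequality \cite{BL} states that $\Var g(Y)\le\E[g'(Y)^2]/(2\lambda)$, and \eqref{eq:var} follows from \eqref{eq:Lbound}. In case (a), for $\lambda\ge1$,
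\begin{align*}
\E(x-Y)^2\le K\,\frac{\int_\R u^2e^{-\lambda u^2}du}{\int_0^{|\cM|/2}e^{-\lambda u^2}du}\le\frac K\lambda.
\end{align*}
The final bound is trivial for $\lambda<1$, and $(x-Y)^4\le|\cM|^2(x-Y)^2$, so \eqref{eq:var} holds again. These bounds allow two differentiations of $L_F(\lambda,V)$ under the integral.

\subsection{Proof of Lemma~\ref{lem:reg}}

Set
\begin{align*}
J(\lambda):=L_F(\lambda,V)-\lambda\,\partial_\lambda L_F(\lambda,V)=\int\KL(F_{\lambda,x}\|F)\,dV(x).
\end{align*}
Then $J'=-\lambda\,\partial_\lambda^2L_F>0$. The density of $F$ is bounded, and by \eqref{eq:var} the differential entropy of $F_{\lambda,x}$ is at most $\frac12\log(2\pi eK/\lambda)$. Together with \eqref{eq:Lbound}, this yields
\begin{align}\label{eq:J}
\tfrac12\log\lambda-K\le J(\lambda)\le L_F(\lambda,V)\le K\lambda.
\end{align}
The $\lambda$-derivative of $(L_F-S)/\lambda$ is $(S-J)/\lambda^2$. So the unique maximizer solves $J(\lambda)=S$, and \eqref{eq:J} confines it to a fixed compact interval $\Lambda$. The maximum equals $(L_F-J)/\lambda=\partial_\lambda L_F\le K$. Inserting one fixed large $\lambda$ into \eqref{eq:Delta} and using \eqref{eq:J} gives $\Delta_F\ge1/K$. Differentiating at the maximizer gives $\partial_S\Delta_F=-1/\lambda_F$. \qed

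We will use two immediate consequences. For $V,V'\in\cV_M$ and $S\in\cI$,
\begin{align}
1/K\le-\partial_S\log\Delta_F(V,S)&\le K,\label{eq:slope}\\
|\log\Delta_F(V,S)-\log\Delta_F(V',S)|&\le K\max_{\lambda\in\Lambda}|L_F(\lambda,V)-L_F(\lambda,V')|.\label{eq:lip}
\end{align}

\subsection{Proof of Lemma~\ref{lem:nn}}

Let $\beta$ be the $F^{\otimes d}$-probability of the ball $\{y:\|x-y\|^2\le d\Delta_F(V_x,S)\}$. Markov's inequality for $e^{-\lambda\|x-y\|^2}$ with $\lambda=\lambda_F(V_x,S)$ gives $\beta\le e^{-dS}$.

For a lower bound, let $0<\eta<1$ and apply Lemma~\ref{lem:reg} on a larger interval. Put $\lambda=\lambda_F(V_x,S+\eta)$ and $\Delta'=\Delta_F(V_x,S+\eta)$. By \eqref{eq:Delta}, $\Delta_F(V_x,S)\ge\Delta'+\eta/\lambda$. The ball therefore contains the shell
\begin{align*}
\bigl\{y:\bigl|\|x-y\|^2-d\Delta'\bigr|\le d\eta/\lambda\bigr\}.
\end{align*}
Under $\bigotimes_jF_{\lambda,x_j}$, the squared distance has mean $d\Delta'$ by \eqref{eq:reg}, and variance at most $Kd$ by \eqref{eq:var}. So the shell has tilted probability at least $1/2$ for large $d$, uniformly in $x$. On the shell, the density of $F^{\otimes d}$ with respect to the tilted law is
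\begin{align*}
\exp\bigl(\lambda\|x-y\|^2-dL_F(\lambda,V_x)\bigr)\ge e^{-d(S+2\eta)}.
\end{align*}
As $\eta$ is arbitrary, $\beta\ge e^{-dS-o(d)}$.

Finally, $\omega=\PP(\mathrm{Bin}(n',\beta)\ge k)$ with $n'\in\{n-1,n\}$. A union bound gives (i). If $S<R$, then $n'\beta\ge2k$ for large $d$, so $1-\omega\le e^{-n'\beta/8}$, which gives (ii). If $S>R$, then $n'\beta\to0$ and $\omega\ge\binom{n'}k\beta^k(1-\beta)^{n'}$, which gives (iii). \qed

\subsection{Proof of Lemma~\ref{lem:types}}

By \eqref{eq:Lbound}, the functions $L_F(\cdot,V)$ with $V\in\cV_M$ are uniformly Lipschitz. Let $f_1,\dots,f_N$ be the functions $L_F(\lambda,\cdot)$, for both $F$ and for $\lambda$ in a sufficiently fine grid of $\Lambda$. By \eqref{eq:lip}, there is $\delta>0$ such that two laws in $\cV_M$ are $\eta$-close whenever their integrals of each $f_j$ differ by at most $\delta$.

\emph{(i)} Divide the bounded range of each $\int f_j\,dV$ into intervals of length at most $\delta$. These intervals define the cells. Let $W$ be the law of $X$ given that $V_X$ lies in a cell, and let $\bar V$ be the common marginal of $W$. Then $\bar V=\E_W[V_X]$ lies in the same cell. Superadditivity of relative entropy with respect to a product law gives $\log(1/\pi)=\KL(W\|P^{\otimes d})\ge d\KL(\bar V\|P)$.

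\emph{(ii)} By the law of large numbers for $x^2,f_1,\dots,f_N$, the event has probability $1-o(1)$ under $V^{\otimes d}$. If $\pi$ is its probability under $P^{\otimes d}$, data processing gives $d\KL(V\|P)\ge(1-o(1))\log(1/\pi)-\log2$. \qed

\section{Proofs of Theorems \ref{thm:limit}--\ref{thm:rigid}}\label{app:theorems}

\subsection{Theorem~\ref{thm:limit}: Limit of the Bisection}

We write ``whp'' for ``with probability tending to one''. Take $\cI=[R/2,3R]$ and $M=\tau^{-1}(2R+\log\int e^{\tau x^2}dP)$. Markov's inequality gives $\PP(V_{X_i}\notin\cV_M)\le e^{-2dR}$. The inequality $\int g\,dV\le\KL(V\|P)+\log\int e^g\,dP$ shows that every $V$ allowed in \eqref{eq:Phi} has second moment less than $M$.

For $V\in\cV_M$, passing to $(1-t)V+tP$ multiplies $\KL(V\|P)$ by at most $1-t$. By \eqref{eq:lip}, it changes $T_R$ by at most $Kt$. Thus $\Phi_R$ is unchanged if its constraint is made strict, and it changes by at most $K\eta$ if the constraint is relaxed to $\KL(V\|P)\le R+\eta$.

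Choose $\eta$ so that $R/\eta\ge2$ is an integer. Write $V_i=V_{X_i}$, $N_{P,i}=\rho_k(i)^2/d$ and $N_{Q,i}=\nu_k(i)^2/d$. By Lemma~\ref{lem:nn}(i)--(ii) and a union bound, the following event holds whp:
\begin{align*}
\cG:=\bigl\{V_i\in\cV_M\text{ and }\Delta_F(V_i,3R)<N_{F,i}\le\Delta_F(V_i,R-\eta)\text{ for all $i$ and both $F$}\bigr\}.
\end{align*}
Note that $\frac1d\log r_i=\frac12\log(N_{P,i}/N_{Q,i})+o(1)$. On $\cG$, the concave function
\begin{align*}
\widehat\Phi(\gamma):=-\frac1d\log\frac1n\sum_{i=1}^nr_i^\gamma
\end{align*}
is therefore $K$-Lipschitz, as is $\Phi_R$. Bounds for each fixed $\gamma\in[0,1]$ will consequently hold uniformly.

\medskip\noindent\textbf{Upper bound on $\widehat\Phi$:}
Fix $V$ with $\KL(V\|P)<R$, and let $\pi$ be the probability that $V_i$ is $\eta$-close to $V$. By Lemma~\ref{lem:types}(ii), $n\pi\to\infty$, so whp there are at least $3n\pi/4$ such indices. By Lemma~\ref{lem:nn}(i), the expected number of them with $N_{P,i}\le\Delta_P(V_i,R+\eta)$ is $o(n\pi)$. Hence whp at least $n\pi/2$ remain after these are removed. On $\cG$, each remaining index has $\frac1d\log r_i\ge T_R(V)-K\eta$, by \eqref{eq:slope}. So whp
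\begin{align*}
\widehat\Phi(\gamma)\le\KL(V\|P)-\gamma T_R(V)+K\eta.
\end{align*}
Since $V$ and $\eta$ are arbitrary, $\widehat\Phi\le\Phi_R+o_\PP(1)$.

\medskip\noindent\textbf{Lower bound on $\widehat\Phi$:}
By Lemma~\ref{lem:reg}, there is an integer $k_0$ such that
\begin{align}\label{eq:k0}
2k_0\,\lambda_Q(V,S)\,\Delta_Q(V,S)\ge1\qquad\text{for all }V\in\cV_M,\ S\in[R,3R].
\end{align}
Equivalently, $-\frac12\partial_S\log\Delta_Q\le k_0$ on this range. Let $k\ge k_0$.

On $\cG$, if $N_{Q,i}>\Delta_Q(V_i,R)$, then $\frac1d\log r_i\le T_R(V_i)+K\eta$. Otherwise, for some integer $0\le j<2R/\eta$,
\begin{align*}
\Delta_Q(V_i,R+(j+1)\eta)<N_{Q,i}\le\Delta_Q(V_i,R+j\eta),
\end{align*}
and then $\frac1d\log r_i\le T_R(V_i)+k_0j\eta+K\eta$. Given $X_i$, this case has probability at most $e^{-dk_0j\eta+o(d)}$ by Lemma~\ref{lem:nn}(i). Since $\gamma\le1$, summing over the finitely many cases gives, for large $d$,
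\begin{align}\label{eq:condmom}
\E[r_i^\gamma\mathbf 1_\cG\mid X_i]\le e^{d(\gamma T_R(V_i)+K\eta)}.
\end{align}

Now use the cells of Lemma~\ref{lem:types}(i). Whp no $V_i$ falls in a cell of probability at most $e^{-d(R+\eta)}$. Every other cell $\mathcal C$ has $\KL(\bar V\|P)\le R+\eta$, and \eqref{eq:condmom} gives
\begin{align*}
\E\Bigl[\frac1n\sum_ir_i^\gamma\,\mathbf 1_\cG\,\mathbf 1\{V_i\in\mathcal C\}\Bigr]
\le e^{-d(\KL(\bar V\|P)-\gamma T_R(\bar V)-K\eta)}\le e^{-d(\Phi_R(\gamma)-K\eta)}.
\end{align*}
Summing over cells and applying Markov's inequality yields $\widehat\Phi\ge\Phi_R-o_\PP(1)$.

\medskip\noindent\textbf{The bisection:}
This step holds for every $k\ge2$. With $\psi$ the digamma function,
\begin{align*}
\widehat D_s=G+d\,\widehat\Phi'(\gamma),\qquad G:=\partial_s\log B_{k,s}=\psi(k+\gamma)-\psi(k-\gamma)\in[0,\tfrac32].
\end{align*}
Since $B_{k,1}=1$, we also have $|\log B_{k,s}|\le\frac32$, so $-\frac1d\log\widehat C_s=\widehat\Phi(\gamma)+O(1/d)$.

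Let $[\gamma_-,\gamma_+]$ be the final interval, expressed in $\gamma$. By the update rule, either $\gamma_-=0$ or $\widehat\Phi'(\gamma_-)\ge-2/d$. Likewise, either $\gamma_+=1$ or $\widehat\Phi'(\gamma_+)\le0$. Concavity and the Lipschitz bound give, on $\cG$,
\begin{align*}
\widehat\Phi(1-\hat s)\ge\max_{[0,1]}\widehat\Phi-2/d-K\varepsilon.
\end{align*}
The claims about $\widehat C$ and $\hat s$ now follow from the uniform bounds and the continuity of $\Phi_R$. \qed

\subsection{Theorem~\ref{thm:gauss}: Consistency for Gaussians}

Let $V$ have mean $a$ and variance $\sigma^2$. Put
\begin{align*}
m_P=\sigma^2+(a-\mu)^2,\qquad m_Q=\sigma^2+(a+\mu)^2,\qquad m_*=1+\mu^2,
\end{align*}
so that $m_Q-m_P=4a\mu$. Gaussians maximize entropy at fixed variance, and $\log\sigma\le\sigma-1$. Hence
\begin{align}\label{eq:KLg}
\KL(V\|P)\ge\tfrac12\bigl[(a-\mu)^2+(\sigma-1)^2\bigr]=C-a\mu+\tfrac12\bigl[a^2+(\sigma-1)^2\bigr],
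\end{align}
with equality for $V=\cN(a,1)$.

With $\theta=2\lambda/(1+2\lambda)$, a Gaussian integral gives
\begin{align}\label{eq:Lg}
L_F(\lambda,V)=\tfrac12\bigl[\theta m_F-\log(1-\theta)\bigr].
\end{align}
The equation $J(\lambda)=R$ becomes \eqref{eq:theta} with $m=m_F$. Its solution $\theta(m)$ decreases in $m$ and increases in $R$. Define the increasing function $A(m):=1+(1-\theta(m))m$. As a function of $m$, the distortion satisfies
\begin{align}\label{eq:Dg}
\Delta=(1-\theta)A,\qquad 2\lambda\Delta=\theta A,\qquad \partial_m\Delta=\frac\theta{2\lambda}=1-\theta.
\end{align}
Therefore $\partial_m\log\Delta=1/A$, and
\begin{align}\label{eq:Tg}
T_R(V)=-\frac12\int_{m_P}^{m_Q}\frac{dm}{A(m)}.
\end{align}

We first check \eqref{eq:k0}. Suppose that, at rate $S$, the quantity $\kappa:=\theta A$ is less than one. Then $\theta\le\kappa$, and eliminating $m$ from \eqref{eq:theta} gives
\begin{align*}
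2S=-\frac{\theta(1-\kappa)}{1-\theta}-\log(1-\theta)\le-\kappa-\log(1-\kappa),
\end{align*}
because the middle expression has $\theta$-derivative $(\kappa-\theta)/(1-\theta)^2$. The right side increases in $\kappa$. So if $k$ satisfies \eqref{eq:kcond}, then $\kappa\ge1/k$ for all $S\ge R$. Thus Theorem~\ref{thm:limit} holds with equality, with $k_0$ the least integer $k\ge2$ satisfying \eqref{eq:kcond}.

Put $A_*=A(m_*)$ and $\gamma_*=A_*/2>1/2$. We have $\gamma_*<1$ exactly when $\theta(m_*)>\mu^2/m_*$. By \eqref{eq:theta}, this means $R>R_-$. For $\mu\le1$ we have $R_-<C$, since $\log(1+\mu^2)<\mu^2\le2\mu^2/m_*$.

\begin{lemma}[Global inequality]\label{lem:ineq}
Suppose that either $\mu\le1$ and $R>R_-$, or $R\ge8C+4$. Then $\gamma_*<1$, and every $V$ satisfies
\begin{align*}
\KL(V\|P)-\gamma_*T_R(V)\ge C.
\end{align*}
\end{lemma}

\begin{proof}
Let $H(m):=\int_{m_*}^m(1-A_*/A(u))\,du$. It is nonnegative because $A$ increases. By \eqref{eq:KLg} and \eqref{eq:Tg},
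\begin{align*}
\KL(V\|P)-\gamma_*T_R(V)-C&\ge\tfrac12\bigl[a^2+(\sigma-1)^2\bigr]-\tfrac14\bigl[H(m_Q)-H(m_P)\bigr]\\
&\ge\tfrac12\bigl(\sqrt{m_Q}-\sqrt{m_*}\bigr)^2-\tfrac14H(m_Q).
\end{align*}
The second step uses the triangle inequality for the vectors $(a+\mu,\sigma)$ and $(\mu,1)$. So it suffices to prove $H(m)\le2(\sqrt m-\sqrt{m_*})^2$. Both sides vanish at $m_*$. Writing $z=\sqrt{m_*/m}$ and comparing derivatives, it suffices to show
\begin{align}\label{eq:goal}
A_*/A(m)\ge2z-1\quad\text{if }z\le1,\qquad A_*/A(m)\le2z-1\quad\text{if }z\ge1.
\end{align}
This is trivial for $z\le1/2$, so assume $m\le4m_*$. Set $y=(1-\theta)m=A-1$. Differentiating \eqref{eq:theta} gives $\theta'=-\theta(1-\theta)/(1+2y)$, and hence
\begin{align}\label{eq:elast}
\xi(m):=\frac{d\log A}{d\log m}=\frac y{1+2y}+\frac{ym}{(1+y)(1+2y)}.
\end{align}

\textbf{Case $R\ge8C+4$:} Here $m\le4m_*\le R$, and \eqref{eq:theta} gives $1-\theta\le e^{m-2R}\le e^{-R}$. As $R\ge4$,
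\begin{align*}
\xi\le y(1+m)\le R(1+R)e^{-R}<\tfrac12.
\end{align*}
In particular $y<1$ at $m_*$, so $\gamma_*<1$. Moreover, $0\le\xi\le\frac12$ places $A_*/A$ between $1$ and $z$, which proves \eqref{eq:goal}.

\textbf{Case $\mu\le1$ and $R>R_-$:} Here $m_*\le2$ and $A_*<2$. We distinguish four ranges.
\begin{itemize}
\item If $z\ge3/2$, then $A_*/A\le2\le2z-1$.
\item If $1\le z\le3/2$, then $y\le1$ on $[m,m_*]$. Since $(1+y)(1+2y)\ge5y$, we get $\xi\le\frac13+\frac25<\frac34$ there. Thus $A_*/A\le z^{3/2}\le2z-1$. The last inequality holds at both endpoints, and between them by convexity.
\item If $m_*\le m\le4$, then $4y\le(1+y)^2$ gives $\xi\le1$ on $[m_*,4]$. Thus $A_*/A\ge z^2\ge2z-1$.
\item If $4\le m\le4m_*\le8$, the same inequality gives $\xi\le2$ on $[4,8]$. Thus $A_*/A\ge(m_*/4)(4/m)^2=4z^4/m_*\ge2z^4$. Finally, $2z^4-2z+1=2(z^2-\frac12)^2+2(z-\frac12)^2\ge0$.
\end{itemize}
This proves \eqref{eq:goal}.
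\end{proof}

\emph{(i)} The law $V_*=\cN(0,1)$ has $\KL(V_*\|P)=C\le R$ and $T_R(V_*)=0$. Hence $\Phi_R\le C$ everywhere. Lemma~\ref{lem:ineq} gives $\Phi_R(\gamma_*)\ge C$, so $c_{P,Q}(R)=C$.

\emph{(ii)} If $R>C$, then $V=\cN(a,1)$ is allowed in \eqref{eq:Phi} for all small $a$ of either sign. By \eqref{eq:Tg},
\begin{align*}
\KL(V\|P)-\gamma T_R(V)=C+a\mu(\gamma/\gamma_*-1)+O(a^2).
\end{align*}
Thus $\Phi_R(\gamma)<C$ for every $\gamma\ne\gamma_*$, including $\gamma=1/2$. It follows that $\hat s\to1-\gamma_*$, which is \eqref{eq:shat}.

\emph{(iii)} If $R<C$, every allowed $V$ has $a\ge\mu-\sqrt{2R}>0$ by \eqref{eq:KLg}, and has second moment less than $M$. By \eqref{eq:Tg}, there is $t>0$ with $T_R(V)\le-t$ for all such $V$. Hence $\Phi_R$ is strictly increasing, and $\hat s\to0$. If also $\mu\le1$ and $R>R_-$, then Lemma~\ref{lem:ineq} gives $c_{P,Q}(R)=\Phi_R(1)>\Phi_R(\gamma_*)\ge C$. \qed

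\subsection{Theorem~\ref{thm:rule}: Error Exponent}

Let $Z\sim P^{\otimes d}$ be the test point, and put $\alpha_d=\PP(N_Q(Z)<N_P(Z))$. Ties have probability zero. We show that $\alpha_d$ has exponent $E_k^{P,Q}(R)$. Exchanging $P$ and $Q$ then gives the general formula.

\medskip\noindent\textbf{Lower bound on $\alpha_d$:}
Let $(V,S)$ be feasible. Take $M$ above the second moment of $V$, and $\cI=[R,S]$. For small $\eta$, every $V'$ that is $\eta$-close to $V$ satisfies $\Delta_Q(V',S)<\Delta_P(V',R+\eta)$. If $V_Z$ is such a law, an error occurs whenever
\begin{align*}
N_Q(Z)\le\Delta_Q(V_Z,S)\qquad\text{and}\qquad N_P(Z)>\Delta_P(V_Z,R+\eta).
\end{align*}
These events are independent given $Z$. Lemmas~\ref{lem:nn} and~\ref{lem:types}(ii) give $\alpha_d\ge\exp(-d[\KL(V\|P)+k(S-R)]-o(d))$.

\medskip\noindent\textbf{Upper bound on $\alpha_d$:}
There is nothing to prove if $E_k^{P,Q}(R)=0$. Otherwise fix $0<b<E_k^{P,Q}(R)$. Take $\cI=[R/2,R+b]$, and $M$ so large that $\PP(V_Z\notin\cV_M)\le e^{-db}$. A cell of Lemma~\ref{lem:types}(i) with $\KL(\bar V\|P)\ge b$ has probability at most $e^{-db}$.

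For any other cell of positive probability, put $S=R+(b-\KL(\bar V\|P))/k$. The pair $(\bar V,S)$ has cost $b$, so it is not feasible. Thus $\Delta_P(\bar V,R)\le\Delta_Q(\bar V,S)$. By \eqref{eq:slope}, for small $\eta$, every $V$ in the cell satisfies
\begin{align*}
\Delta_P(V,R-\eta)\le\Delta_Q(V,S-K\eta).
\end{align*}
An error therefore requires $N_P(Z)>\Delta_P(V_Z,R-\eta)$ or $N_Q(Z)\le\Delta_Q(V_Z,S-K\eta)$. By Lemma~\ref{lem:nn}, the first event is doubly exponentially unlikely. The second contributes at most
\begin{align*}
e^{-d\KL(\bar V\|P)}\bigl(ne^{-d(S-K\eta)}\bigr)^k=e^{-d(b-kK\eta)+o(d)}.
\end{align*}
Sum over the finitely many cells, then let $\eta\downarrow0$ and $b\uparrow E_k^{P,Q}(R)$.

\medskip\noindent\textbf{Gaussian threshold:}
By symmetry $E_k=E_k^{P,Q}$. Also $E_k\le C$, since $(V_*,S)$ is feasible for every $S>R$. Write $\theta_*=\theta(m_*)$. By \eqref{eq:theta}, condition \eqref{eq:Rk} says that $2k\theta_*\ge1$.

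Suppose $2k\theta_*\ge1$, and let $(V,S)$ be feasible. If $|a-\mu|\ge\mu$, then already $\KL(V\|P)\ge C$. Otherwise $a>0$ and $m_P\le\tilde m:=\sigma^2+\mu^2$. Insert $\lambda=\lambda_P(V,R)$ into the supremum defining $\Delta_Q(V,S)$. Feasibility and \eqref{eq:Lg} give
\begin{align*}
S-R>L_Q(\lambda,V)-L_P(\lambda,V)=2\theta(m_P)a\mu\ge2\theta(\tilde m)a\mu.
\end{align*}
By \eqref{eq:KLg},
\begin{align}\label{eq:cost}
\KL(V\|P)+k(S-R)-C\ge\tfrac12\bigl[a^2+(\sigma-1)^2\bigr]-a\mu\bigl(1-2k\theta(\tilde m)\bigr).
\end{align}
If $\sigma\le1$, then $\theta(\tilde m)\ge\theta_*$ and the right side is nonnegative. If $\sigma>1$, note that $m\theta(m)^2=2R+\theta+\log(1-\theta)$ increases in $m$. Hence $2k\theta(\tilde m)\ge\sqrt{m_*/\tilde m}$, and
\begin{align*}
\mu\bigl(1-2k\theta(\tilde m)\bigr)\le\frac\mu{\sqrt{\tilde m}}\bigl(\sqrt{\tilde m}-\sqrt{m_*}\bigr)\le\sigma-1.
\end{align*}
The right side of \eqref{eq:cost} is then at least $\frac12(a-\sigma+1)^2\ge0$. So $E_k(R)=C$.

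Conversely, suppose $2k\theta_*<1$, and choose $\vartheta$ with $\theta_*<\vartheta<1/(2k)$. Take $V=\cN(a,1)$ and $S=R+2\vartheta a\mu$ with $a>0$ small. By \eqref{eq:reg} and \eqref{eq:Dg},
\begin{align*}
\Delta_Q(V,S)-\Delta_P(V,R)=4a\mu(1-\theta_*)(1-\vartheta/\theta_*)+O(a^2)<0.
\end{align*}
The pair is feasible, and its cost is $C-a\mu(1-2k\vartheta)+a^2/2<C$. \qed

\subsection{Theorem~\ref{thm:rigid}: Inconsistency Beyond Gaussians}

Call a rate $R$ \emph{aligned} if, for every $V$,
\begin{align*}
T_R(V)>0\implies\KL(V\|P)\ge C,\qquad T_R(V)<0\implies\KL(V\|Q)\ge C.
\end{align*}
Suppose $R$ is not aligned. After possibly exchanging $P$ and $Q$, some $V$ has $T_R(V)>0$ and $\KL(V\|P)<C$. Then $(V,S)$ is feasible for all $S>R$, so $E_k(R)\le\KL(V\|P)$ for all $k$. If $R\ge C$, then $V$ is allowed in \eqref{eq:Phi}, so $c_{P,Q}(R)\le\KL(V\|P)$ as well. Thus (i) and (ii) hold at every rate that is not aligned. It remains to study the aligned rates.

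\medskip\noindent\textbf{Step 1: A tangency condition.}
Let $R$ be aligned. Write $\ell=\log(q/p)$ and $\lambda_F=\lambda_F(V_*,R)$. For a bounded function $\phi$ with $\int\phi\,dV_*=0$, put $dV_t=(1+t\phi)\,dV_*$. Since $\log(dV_*/dP)=C+(1-s^*)\ell$ and $\log(dV_*/dQ)=C-s^*\ell$, equation \eqref{eq:tilt} gives
\begin{align*}
\KL(V_t\|P)=C+t(1-s^*)\int\phi\ell\,dV_*+O(t^2),\qquad \KL(V_t\|Q)=C-ts^*\int\phi\ell\,dV_*+O(t^2).
\end{align*}
For small $t$, the function $\Delta_F(V_t,R)$ is a maximum over $\lambda\in\Lambda$ of affine functions of $t$, and the maximizer is unique. Consequently,
\begin{align*}
\frac d{dt}\Big|_{t=0}\bigl[\Delta_P(V_t,R)-\Delta_Q(V_t,R)\bigr]=\int\phi u\,dV_*,\qquad u(x):=\frac{L_P(\lambda_P,x)}{\lambda_P}-\frac{L_Q(\lambda_Q,x)}{\lambda_Q}.
\end{align*}

As $\ell$ is not constant, either divergence can be pushed below $C$ by an arbitrarily small perturbation. Alignment and continuity therefore force $T_R(V_*)=0$. They then force $\int\phi u\,dV_*\le0$ whenever $\int\phi\ell\,dV_*<0$. A linear functional that is nonpositive on an open half-space is a multiple of the functional defining that half-space. So there are constants $\alpha,\alpha_0$ with
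\begin{align}\label{eq:tangent}
\Delta_P(V_*,R)=\Delta_Q(V_*,R),\qquad u=\alpha\ell+\alpha_0\quad\text{a.e.\ on }\cM.
\end{align}

\medskip\noindent\textbf{Step 2: Smoothing only rescales the log-likelihood ratio.}
Suppose uncountably many rates are aligned. Then uncountably many of them are limits of other aligned rates. At such a rate, the derivatives of $\Delta_P(V_*,\cdot)$ and $\Delta_Q(V_*,\cdot)$ agree. By \eqref{eq:reg}, $\lambda_P=\lambda_Q=:\lambda$. Distinct rates give distinct $\lambda$, since $R=J(\lambda)$.

Define
\begin{align*}
\ell_\lambda(x):=L_P(\lambda,x)-L_Q(\lambda,x)=\log\frac{\int e^{-\lambda(x-y)^2}dQ(y)}{\int e^{-\lambda(x-y)^2}dP(y)}.
\end{align*}
This function is real analytic in $x\in\R$ and in $\lambda>0$. It is never constant in $x$, because Gaussian convolution is injective and $P\ne Q$.

For each of our uncountably many $\lambda$, we have $\ell_\lambda=\lambda u$. The first identity in \eqref{eq:tangent} gives $\int u\,dV_*=0$, so $\alpha_0=0$ by \eqref{eq:tilt}. These functions $\ell_\lambda$ are thus proportional to one another on $\cM$, and hence on $\R$.

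Call one of them $g$. It has a zero, since $\int g\,dV_*=0$. After a translation, $g(0)=0$. Choose $x_1$ with $g(x_1)\ne0$. Then
\begin{align}\label{eq:prop}
\ell_\lambda(x)\,g(x_1)=\ell_\lambda(x_1)\,g(x)\qquad\text{for all }x\in\R.
\end{align}
This holds for uncountably many $\lambda$, and by analyticity for all $\lambda>0$.

\medskip\noindent\textbf{Step 3: The laws are Gaussian.}
Setting $x=0$ in \eqref{eq:prop} gives $\int e^{-\lambda y^2}d(Q-P)=0$ for all $\lambda>0$. So all even moments of $Q-P$ vanish. Sub-Gaussian laws are determined by their moments, so there is a first nonzero moment $w$, of some odd order $2j+1$. Then
\begin{align*}
\int(x-y)^{2i}\,d(Q-P)(y)=0\quad(i\le j),\qquad \int(x-y)^{2j+2}\,d(Q-P)(y)=-(2j+2)wx.
\end{align*}
Expanding the exponential, which is permitted for $\lambda<\tau/2$, gives $\ell_\lambda(x)/\lambda^{j+1}\to cx$ as $\lambda\downarrow0$, with $c\ne0$. By \eqref{eq:prop}, $g$ is linear, and so is every $\ell_\lambda$.

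Let $p_t,q_t$ be the densities of $P*\cN(0,t)$ and $Q*\cN(0,t)$, where $t=1/(2\lambda)$. We have shown that $q_t(x)=e^{h(t)x}p_t(x)$, with $h$ smooth and nowhere zero. Both densities solve $\partial_tf=\frac12\partial_x^2f$. Substitution yields
\begin{align*}
h'(t)\,x=\tfrac12h(t)^2+h(t)\,\partial_x\log p_t(x).
\end{align*}
Hence $\log p_t$ is quadratic, and $p_t,q_t$ are Gaussian densities of equal variance. Dividing their characteristic functions by that of $\cN(0,t)$ shows the same for $P,Q$. For all other pairs, the aligned rates are therefore countable.

\medskip\noindent\textbf{Step 4: Affine log-likelihood ratios.}
Suppose Assumption~\ref{ass:dens}(a) holds, $\ell$ is affine, and some $R$ is aligned. By \eqref{eq:tangent} and analyticity, $u$ is affine on $\R$. Let $x_+=\sup\cM$. The two-sided density bounds give, as $x\to+\infty$,
\begin{align*}
L_F(\lambda,x)=\lambda(x-x_+)^2+\log x+O(1).
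\end{align*}
Thus $u(x)=(\lambda_P^{-1}-\lambda_Q^{-1})\log x+O(1)$. For an affine function, this is possible only if $u$ is constant and $\lambda_P=\lambda_Q$. Then $\ell_{\lambda_P}$ is constant, which contradicts $P\ne Q$. \qed

\end{document}
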